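\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage[margin=1.1in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\tran}{^{\mathsf T}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bal}{\bm{\alpha}}
\newcommand{\bbe}{\bm{\beta}}
\newcommand{\bmu}{\bm{\mu}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{pro}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{dfn}[theorem]{Definition}
\newtheorem{algorithm}[theorem]{Algorithm}

\title{Bordered Toeplitz systems give near-optimal iteration cost for Mat\'ern Gaussian process regression in a fixed basis}
\author{Claude}
\date{Autonomous unpublished manuscript}

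\begin{document}
\maketitle

\begin{abstract}
We determine, up to logarithmic factors, how cheaply the weight-space matrix of Gaussian process regression can be applied when the basis is fixed before the data are seen. The kernel is a fixed Mat\'ern kernel of smoothness $\nu$ on $[0,1]^d$. The basis must reproduce the posterior mean at the data points, to a fixed relative tolerance, for every data set of at most $N$ points with noise variance $\sigma^2$. Put $s=N/\sigma^2$ and $\theta=d/(2\nu+d)$. The equispaced Fourier method of Greengard, Rachh and Barnett does this with about $s^{d/2\nu}=s^{\theta+\theta^2+\theta^3+\cdots}$ operations per iteration. We construct a Fourier basis whose matrix is a Toeplitz submatrix with a thin dense border. It needs about $s^{\theta+\theta^2}$ operations per iteration, after the same precomputation. Conversely, for every admissible $C^1$ basis, applying the matrix exactly by a linear circuit takes at least of order $\min(N,s^{\theta+\theta^2})$ operations on some data set. We also show that the equispaced grid has near-optimal size among analytic bases whose matrix can be applied in near-linear time, provided that $N$ exceeds this size. The dependence on the tolerance is determined as well.
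\end{abstract}

\section{Introduction}

Weight-space methods handle very large Gaussian process (GP) regression problems by reading the data once and then iterating on a linear system of fixed size. Let $x_1,\dots,x_N\in D:=[0,1]^d$ be data points, $\by\in\R^N$ the observations, $\sigma^2$ the noise variance, and $k$ a translation-invariant kernel with $k(0)=1$. With $K_{nl}=k(x_n-x_l)$, the posterior mean is
\begin{equation}\label{mu}
\mu(x)=\sum_{n}\alpha_n k(x-x_n),\qquad (K+\sigma^2I)\bal=\by ,
\end{equation}
and $\bmu=K\bal$ is the vector of its values at the data points. A weight-space method picks basis functions $\phi_1,\dots,\phi_M:D\to\C$, sets $\Phi_{nj}=\phi_j(x_n)$, and computes
\begin{equation}\label{ws}
\tilde\bmu=\Phi\bbe,\qquad (\Phi^*\Phi+\sigma^2I)\bbe=\Phi^*\by .
\end{equation}
This is GP regression with the kernel $\tilde k(x,x')=\sum_j\phi_j(x)\overline{\phi_j(x')}$, whose matrix is $\tilde K=\Phi\Phi^*$.

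In the equispaced Fourier (EFGP) method of Greengard, Rachh and Barnett \cite{GRB}, the $\phi_j$ are complex exponentials with frequencies on a Cartesian grid. Then $\Phi^*\Phi$ is a diagonally scaled Toeplitz matrix, and a conjugate gradient step costs $\bigO(M\log M)$. If $|\tilde k-k|\le\eps$ uniformly and \eqref{ws} is solved exactly, their main theorem \cite[\S4.3]{GRB} gives
\begin{equation}\label{grb}
\|\tilde\bmu-\bmu\|\le s\eps\|\by\|,\qquad s:=N/\sigma^2 .
\end{equation}
For the Mat\'ern kernel of smoothness $\nu$, relative error $\eta$ is therefore guaranteed by $M\approx(s/\eta)^{d/2\nu}$ modes, up to logarithms. This is large for rough kernels, and it is paid at every iteration. The experiments in \cite{GRB} take up to tens of thousands of iterations.

We ask how far any other choice of basis could reduce the cost of an iteration while keeping this guarantee. Table~\ref{t:exp} shows the answer.

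\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{cc|cc|cc}
 & & \multicolumn{2}{c|}{fixed posterior mean error:} & \multicolumn{2}{c}{uniform kernel error $\eps$:}\\
 & & \multicolumn{2}{c|}{exponent of $s$} & \multicolumn{2}{c}{exponent of $1/\eps$}\\
$d$ & $\nu$ & EFGP & this paper & EFGP & this paper\\ \hline
1 & $1/2$ & $1$ & $3/4$ & $1$ & $8/9$\\
2 & $3/2$ & $2/3$ & $14/25$ & $2/3$ & $5/8$\\
2 & $1/2$ & $2$ & $10/9$ & $2$ & $3/2$\\
3 & $1/2$ & $3$ & $21/16$ & $3$ & $48/25$\\ \hline
\multicolumn{2}{c|}{general} & $d/2\nu$ & $\theta+\theta^2$ & $d/2\nu$ & $2(\vartheta+\vartheta^2)$
\end{tabular}
\caption{Cost of one product with $\Phi^*\Phi$, ignoring logarithms. Here $\theta=d/(2\nu+d)$ and $\vartheta=d/(4\nu+d)$. When $N$ is at least the stated cost, the new exponents are optimal for data-independent $C^1$ bases and exact products by linear circuits.}
\label{t:exp}
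\end{table}

\subsection{Prior work on structured and low-rank weight spaces}

Several bases are known for which $\Phi^*\Phi$ is described by $\bigO(M)$ numbers. Besides the Toeplitz matrices of \cite{GRB}, whose discretization error is bounded explicitly in \cite{BGR}, there are the sparse matrices that Yadav, Sheldon and Musco obtain from grid interpolation \cite{YSM}. Viset, Kullberg, Wesel and Solin \cite{VKWS} give sufficient conditions for Hankel--Toeplitz structure. These cover polynomials and the Laplace eigenfunctions of \cite{SS} on a box. These papers are the closest to ours. We know of no earlier lower bound on the size of such a description, beyond what follows from the rank.

A second line of work minimizes the rank $M$. Random Fourier features \cite{RR}, if sampled by leverage scores, need a rank close to the effective dimension \cite{AKM}. For Mat\'ern kernels this is at most of order $s^{\theta}$; see \cite{JAT} for a recent study of its maximum over designs. That sparse or random subspaces can beat full grids in the uniform norm is classical \cite{Kashin,DT}, and lower bounds on the rank appear in \cite{BRW,CMS}. We claim no novelty for the rank exponent $\theta$. Applied as a dense matrix, a system of this rank costs $s^{2\theta}$ per iteration. The exponent $\theta+\theta^2$ is smaller than both $2\theta$ and $d/2\nu$, for all $d$ and $\nu$.

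Our proofs borrow three tools. The first is a restricted isometry estimate of Rudelson--Vershynin type \cite{RV}, in the form proved in \cite{BDJR}. The second is the trace bound on the rank of a perturbed identity matrix, which Alon combines with entrywise powers in \cite{Alon}. The third is Lecouvey's linear version \cite{Lec} of Petridis's proof \cite{Pet} of the Pl\"unnecke--Ruzsa inequality.

\subsection{Our contribution}

We study the \emph{Gram dimension} $G$ of a basis, the dimension of the span of the products $\overline{\phi_j}\phi_l$. For EFGP this is the length of the Toeplitz vector, and for any set $\Omega$ of Fourier frequencies it is $|\Omega-\Omega|$. For a fixed Mat\'ern kernel and a fixed tolerance $\eta\le1/4$, the results are as follows. The theorems in items 1--3 also give the dependence on $\eta$.
\begin{enumerate}
\item A subset of the EFGP grid, with new positive weights, is accurate for all data sets at once. Its Gram dimension and iteration cost are $s^{\theta+\theta^2}$ up to logarithms (Theorem~\ref{t:upper}).
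\item Every basis that is accurate for all data sets has $G\ge c\min(N,s^{\theta+\theta^2})$ (Theorem~\ref{t:lower}). This is our main theorem, and it assumes nothing about the form of the basis functions. For $C^1$ bases it implies the same bound for exact products by linear circuits.
\item An accurate analytic basis with $G=\bigO(M)$ has $M\ge\min(N,s^{d/2\nu})$ up to logarithms (Theorem~\ref{t:rigid}). So when $N\ge s^{d/2\nu}$, no choice of frequencies or weights improves the EFGP exponent while keeping a Toeplitz vector of length $\bigO(M)$.
\item For Fourier bases of bounded total weight and $N\ge s^{\theta+\theta^2}$, a single design forces the exponent $\theta+\theta^2$, up to an arbitrarily small loss. This holds even if the frequencies are fitted to that design (Theorem~\ref{t:design}).
\end{enumerate}

The exponent has a simple explanation in the Fourier case. Evenly spread data force $\Omega$ to fill a ball of volume $s^\theta$. Data concentrated in one cell of volume $s^{-\theta}$ resolve finer detail, corresponding to a frequency ball of volume $s^{\theta+\theta^2}$. They need only one frequency per volume $s^\theta$ of this larger ball, so they add little to the rank. But the differences between the two sets of frequencies fill the larger ball.

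\subsection{Outline of this paper}

Section~\ref{s:def} defines accuracy and cost. Section~\ref{s:upper} gives the construction and its error analysis. Section~\ref{s:lower} proves the lower bounds for general bases, and Section~\ref{s:design} gives the single hard design. Section~\ref{s:conc} discusses limitations and open questions.

\section{Accurate bases and the cost of an iteration}\label{s:def}

Throughout, $k$ is the Mat\'ern kernel with smoothness $\nu>0$, length scale $\ell$, and $k(0)=1$. With the convention $k(x)=\int\hat k(\xi)e^{2\pi i\inner{\xi}{x}}d\xi$, it has
\[
\hat k(\xi)=c_k\,(\xi_0^2+|\xi|^2)^{-\nu-d/2},\qquad \xi_0=\sqrt{2\nu}/(2\pi\ell).
\]
The letters $c,C$ denote positive constants that depend only on $d,\nu,\ell$ and may change between occurrences. We assume $s=N/\sigma^2\ge1$ and $0<\eta\le1/4$, and put $L=\log(s/\eta)$. A \emph{data set} consists of at most $N$ points of $D$, with repetitions allowed, and real observations.

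\begin{dfn}
A linearly independent family $\phi_1,\dots,\phi_M$ is \emph{accurate} if for every data set there is some $\bbe\in\C^M$ with $\|\Phi\bbe-\bmu\|\le\eta\|\by\|$. It is \emph{strongly accurate} if the solution of \eqref{ws} always has this property.
\end{dfn}

The basis may depend on $k,N,\sigma,\eta$. Accuracy is a property of its span $V$, so lower bounds for accurate bases hold however the coefficients are computed.

For spaces of functions $V$ and $W$, write $VW$ for the span of the pointwise products. The Gram dimension is $G=\dim(\overline VV)$. We have
\[
\Phi^*\Phi=\sum_nA(x_n),\qquad A(x)_{jl}:=\overline{\phi_j(x)}\phi_l(x).
\]
Since row rank equals column rank, $G$ is also the dimension of the span of the matrices $A(x)$, $x\in D$.

A \emph{linear circuit} is a sequence of gates, each forming a complex linear combination of two inputs or earlier results. Each output is an input, the result of a gate, or zero. Let $T$ be the least number such that, for every data set, some circuit with at most $T$ gates computes $\bbe\mapsto\Phi^*\Phi\bbe$. The wiring and the coefficients may depend arbitrarily on the data, so precomputation is free. The following is a standard count of parameters (compare \cite[Ch.~5]{BCS}).

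\begin{lem}[Cost is bounded below by Gram dimension]\label{l:circuit}
If the $\phi_j$ are $C^1$ on $D$, then $4T\ge\min(N,G-1)$.
\end{lem}
\begin{proof}
The span of the partial derivatives of $A$ at interior points contains every difference $A(x)-A(x')$, so it has dimension at least $G-1$. Let $n=\min(N,G-1)$, and choose linearly independent derivatives $\partial_{l_i}A(x_i)$, $1\le i\le n$. The map $t\mapsto\sum_iA(x_i+t_ie_{l_i})$ has injective differential at $0\in\R^n$. Hence the set of all matrices $\Phi^*\Phi$ has Hausdorff dimension at least $n$.

There are finitely many wirings with at most $T$ gates. The matrices computed by one wiring form a polynomial image of $\C^{2T}$, which has Hausdorff dimension at most $4T$.
\end{proof}

All our bounds are expressed through one sequence of scales. Put
\[
a=\frac{2\nu}{d},\qquad \theta=\frac1{1+a},\qquad \vartheta=\frac1{1+2a},\qquad
b(R)=\eta^2\max\Bigl(\frac{R^a}{s},\frac{R^{2a}}{s^2}\Bigr),
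\]
and define
\begin{equation}\label{R}
R_0=1,\qquad R_i\,b(R_i)=R_{i-1}\quad(i\ge1),\qquad R_\infty=(s/\eta)^{d/2\nu}.
\end{equation}
Up to logarithms, $R_\infty$ is the size of the EFGP grid. Substitution in \eqref{R} gives the two cases used in Table~\ref{t:exp}:
\begin{align}
R_p&=(s/\eta^2)^{\theta+\theta^2+\dots+\theta^p} &&\text{if this quantity is at most $s^{d/2\nu}$},\label{Rs}\\
R_p&=\eta^{-2(\vartheta+\vartheta^2+\dots+\vartheta^p)} &&\text{if $s=1$}.\label{Reps}
\end{align}
Since $\sum_{i\ge1}\theta^i=d/2\nu$, formula \eqref{Rs} applies for fixed $\eta$ and $p$ once $s$ is large. In all cases,
\begin{equation}\label{Rprop}
1=R_0<R_1<\dots<R_\infty,\qquad R_2/R_1\le R_1,\qquad R_p\ge R_\infty^{1-\theta^p}.
\end{equation}
Indeed, $b$ is increasing and $b(R_\infty)=1$. So $R\mapsto Rb(R)$ is an increasing bijection of $(0,R_\infty)$ lying below the identity, and $R_i/R_{i-1}=1/b(R_i)$ decreases with $i$. On this interval $b(R)\le(R/R_\infty)^a$. This gives $R_i/R_\infty\ge(R_{i-1}/R_\infty)^\theta$, and the last claim follows.

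\section{A bordered Toeplitz representation}\label{s:upper}

\subsection{The algorithm}

Let $J_m=\{-m,\dots,m\}^d$ and $w_j=h^d\hat k(hj)$. The EFGP kernel is
\[
k_{\rm E}(x)=\sum_{j\in J_m}w_je^{2\pi ih\inner{j}{x}} .
\]
For $h\le1\le r$, the decay of $\hat k$ gives
\begin{equation}\label{tail}
\sum_{j\in\Z^d:\ |hj|_\infty>r}w_j\le Cr^{-2\nu}.
\end{equation}
By Poisson summation \cite[\S4.1]{GRB}, $|k_{\rm E}(x)-k(x)|$ is at most $\sum_{n\in\Z^d\setminus\{0\}}k(x+n/h)$ plus the tail \eqref{tail} with $r=mh$. Since $k$ decays exponentially, we can choose $h\le 1$ and $m$ with
\begin{equation}\label{hm}
1/h\le CL,\qquad mh\le CR_\infty^{1/d},\qquad |k_{\rm E}-k|\le\frac{\eta}{8s}\ \text{ on }[-1,1]^d .
\end{equation}
Explicit constants for $\nu\ge1/2$ and moderate $\ell$ are in \cite{BGR}.

\begin{algorithm}[Bordered Toeplitz weight space]\label{a:main}\mbox{}
\begin{enumerate}
\item Split $J_m$ into three bands: $B_0$ where $|hj|_\infty^d\le R_1$, $B_1$ where $R_1<|hj|_\infty^d\le R_2$, and the remainder $B_2$. Let $W_i=\sum_{j\in B_i}w_j$.
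\item Set $\tilde w_j=w_j$ on $B_0$, and start with $\tilde w_j=0$ elsewhere. For $i=1,2$, if $B_i$ is nonempty, draw $n_i=\lceil C_1L^3R_i/R_{i-1}\rceil$ independent indices from $B_i$ with probabilities $w_j/W_i$. Each draw $j$ adds $W_i/(2n_i)$ to both $\tilde w_j$ and $\tilde w_{-j}$.
\item Use the basis $\phi_j(x)=\sqrt{\tilde w_j}\,e^{2\pi ih\inner{j}{x}}$ for those $j$ with $\tilde w_j>0$. Call $j$ \emph{outer} if $j\in B_2$, and \emph{inner} otherwise.
\item {[precomputation]} We have $(\Phi^*\Phi)_{jl}=\sqrt{\tilde w_j\tilde w_l}\,v_{l-j}$, where $v_j=\sum_ne^{2\pi ih\inner{j}{x_n}}$. Compute $v$ on $J_{2m}$ and the right-hand side by the two nonuniform FFTs of EFGP. Keep the entries needed.
\item To apply $\Phi^*\Phi$, treat the inner--inner block as a submatrix of the scaled Toeplitz matrix on $B_0\cup B_1$, and use padded FFTs. Apply the outer rows and columns as dense arrays.
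\end{enumerate}
\end{algorithm}

\subsection{Error analysis}

We use the following special case of a theorem of Brugiapaglia, Dirksen, Jung and Rauhut.

\begin{theorem}[{\cite[Thm.~1.1]{BDJR}}]\label{t:rip}
There are absolute constants $\delta_0,c_0,c_1>0$ such that the following holds. Let $\chi_1,\dots,\chi_n$ be independent copies of a random vector $\chi\in\C^q$ whose entries have modulus at most $1$. Let $S\ge1$, $\mathcal U\subseteq\{u\in\C^q:\|u\|_1^2\le S\}$, $0<\delta<\delta_0$, and $n\ge c_0\delta^{-2}S\log(eq)\log^2(S/\delta)$. Then with probability at least $1-2\exp(-\delta^2n/S)$,
\[
\sup_{u\in\mathcal U}\Bigl|\frac1n\sum_{t=1}^n|\inner{u}{\chi_t}|^2-\E|\inner{u}{\chi}|^2\Bigr|
\le c_1\delta\Bigl(1+\sup_{u\in\mathcal U}\E|\inner{u}{\chi}|^2\Bigr).
\]
\end{theorem}

Let $K_i$ and $\tilde K_i$ be the kernel matrices contributed by band $B_i$ before and after sampling. They are real and positive semidefinite, and $\E\tilde K_i=K_i$.

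\begin{lem}[Sampling one band]\label{l:band}
Let $C_1$ be large enough, depending only on $d,\nu,\ell$, and let $i\in\{1,2\}$. With probability at least $1-\eta/(2s)$, for all data sets and all real vectors $u$,
\[
|u\tran(\tilde K_i-K_i)u|\le\tfrac\eta8\bigl(u\tran K_iu+\sigma^2\|u\|^2\bigr).
\]
\end{lem}
\begin{proof}
Write $W=W_i\le2$. By \eqref{tail} we have $W\le CR_i^{-a}$, and so
\begin{equation}\label{count}
\eta^{-2}\min(sW,s^2W^2)\le C/b(R_i)=CR_i/R_{i-1}.
\end{equation}
Both band kernels have Lipschitz constant at most $Cmh$. Hence there is a fixed grid $Y\subset D$ with $\log|Y|\le CL$ such that rounding the data points to $Y$ changes each entry of $K_i$ and $\tilde K_i$ by at most $\eta/(48s)$. Each quadratic form then changes by at most $\eta\|u\|_1^2/(48s)$. Merging coincident points does not increase $\|u\|_1$, and $\|u\|_1^2/s\le\sigma^2\|u\|^2$ for vectors with at most $N$ entries. It therefore suffices to prove, for the kernel matrices on $Y$, that
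\begin{equation}\label{net}
|u\tran(\tilde K_i-K_i)u|\le\tfrac\eta{16}\bigl(u\tran K_iu+\|u\|_1^2/s\bigr)\qquad\text{for all }u\in\R^Y.
\end{equation}

Suppose $sW\le1$. Each entry of $\tilde K_i$ is an average of $n_i$ independent variables in $[-W,W]$. By Hoeffding's inequality, all entries of $\tilde K_i-K_i$ are at most $\eta/(16s)$ in modulus, except with probability $2|Y|^2\exp(-n_i\eta^2/(512s^2W^2))$. This gives \eqref{net}.

Suppose $sW>1$. Let $\chi=(e^{2\pi ih\inner{j}{x}})_{x\in Y}$ for a random draw $j$. For real $u$,
\[
u\tran K_iu=W\,\E|\inner{u}{\chi}|^2,\qquad u\tran\tilde K_iu=\frac W{n_i}\sum_t|\inner{u}{\chi_t}|^2 .
\]
Apply Theorem~\ref{t:rip} with $S=sW$, with $\delta=c\eta$, and with $\mathcal U$ the set of $u\in\R^Y$ such that $\|u\|_1^2\le S$ and $\E|\inner{u}{\chi}|^2\le1$. Its condition on $n_i$ holds by \eqref{count}. By homogeneity, the left side of \eqref{net} is at most $2c_1\delta\max(u\tran K_iu,\|u\|_1^2/s)$. This gives \eqref{net} if $c$ is small.

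In both cases \eqref{count} shows that the failure probability is at most $e^{-L}/2=\eta/(2s)$ when $C_1$ is large.
\end{proof}

\begin{theorem}[Accuracy and cost of the construction]\label{t:upper}
With $C_1$ as in Lemma~\ref{l:band}, the basis of Algorithm~\ref{a:main} satisfies
\[
M\le CL^{d+2}R_1,\qquad G\le CL^{d+5}R_2,\qquad T\le CL^{d+5}R_2 .
\]
With probability at least $1-\eta/s$ it is strongly accurate, and for all data sets
\begin{equation}\label{spec}
(1-\tfrac\eta2)(K+\sigma^2I)\preceq\tilde K+\sigma^2I\preceq(1+\tfrac\eta2)(K+\sigma^2I).
\end{equation}
\end{theorem}
\begin{proof}
By \eqref{hm}, $|B_0|\le CL^dR_1$ and $|B_0\cup B_1|\le CL^dR_2$. By \eqref{Rprop}, $n_2\le n_1\le CL^3R_1$. This bounds $M$. The differences of inner indices lie in a cube with at most $CL^dR_2$ points, so the FFTs cost $\bigO(L^{d+1}R_2)$. There are at most $2n_2\le CL^3R_2/R_1$ outer indices, so the border has at most $4Mn_2\le CL^{d+5}R_2$ entries. This bounds $G$ and $T$.

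By \eqref{hm}, $\|K_0+K_1+K_2-K\|\le\eta\sigma^2/8$. In particular $K_1+K_2\preceq K+\sigma^2I$. When the conclusion of Lemma~\ref{l:band} holds for both bands,
\[
|u\tran(\tilde K-K)u|\le\tfrac\eta8\sigma^2\|u\|^2+\tfrac\eta8\bigl(u\tran Ku+3\sigma^2\|u\|^2\bigr),
\]
which implies \eqref{spec}. Finally,
\[
\tilde\bmu-\bmu=\sigma^2\bigl[(K+\sigma^2I)^{-1}-(\tilde K+\sigma^2I)^{-1}\bigr]\by .
\]
Inverting \eqref{spec} shows that this has norm at most $\frac{\eta/2}{1-\eta/2}\|\by\|\le\eta\|\by\|$.
\end{proof}

Sampling preserves the total weight. The condition number of \eqref{ws} is therefore at most $1+sk_{\rm E}(0)$, the same bound as for EFGP.

\section{Lower bounds for arbitrary bases}\label{s:lower}

We show that an accurate space contains an approximate peak at each point and each scale. A narrow peak is only moderately small away from its center, while a wide one is much smaller there. Their product is narrow and also very small in the far field, and many such products must be linearly independent.

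\subsection{Peaks in an accurate space}

We start with peaks built from the true kernel.

\begin{lem}[Finite differences of the kernel]\label{l:peak}
There is a finite set $U\subset[-\frac14,\frac14]^d$ with the following property. For each $r\ge1$ there is a real combination $f_r=\sum_{u\in U}c_uk(\cdot-u/r)$ such that
\[
f_r(0)=1,\qquad |f_r(x)|\le\min\bigl(1,\ C(1+r|x|)^{-d}\bigr),\qquad \sum_u|c_u|\le Cr^{2\nu}.
\]
\end{lem}
\begin{proof}
Let $q=\lceil\nu+d\rceil$ and
\[
P(\xi)=\Bigl(\sum_{l=1}^d\sin^2\frac{\pi\xi^{(l)}}{4q}\Bigr)^q=\sum_{u\in U}p_ue^{-2\pi i\inner{u}{\xi}} .
\]
The $p_u$ are real and $U\subset[-\frac14,\frac14]^d$. Put $F_r=r^{2\nu}\sum_up_uk(\cdot-u/r)$. Fourier inversion and rescaling give
\[
F_r(x)=c_k\int\Psi_r(\xi)e^{2\pi i\inner{\xi}{rx}}d\xi,\qquad
\Psi_r(\xi)=P(\xi)\,(\xi_0^2/r^2+|\xi|^2)^{-\nu-d/2}.
\]
Since $\Psi_r\ge\Psi_1\ge0$, we have $|F_r|\le F_r(0)$ and $F_r(0)\ge F_1(0)>0$.

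Derivatives of order $j$ of the second factor of $\Psi_r$ are $\bigO(|\xi|^{-2\nu-d-j})$, uniformly in $r$. The function $P$ has bounded derivatives and vanishes to order $2q\ge2\nu+2d$ at the origin. Hence all derivatives of $\Psi_r$ of order at most $d$ are bounded by $C(1+|\xi|)^{-2\nu-d}$. Integrating by parts $d$ times gives $|F_r(x)|\le C(1+r|x|)^{-d}$. Take $f_r=F_r/F_r(0)$.
\end{proof}

The next lemma turns mean-square accuracy on every data set into a pointwise estimate.

\begin{lem}[Transfer to an accurate space]\label{l:transfer}
Let $X\subset D$ have at most $N/2$ points. Let $f=\sum_{x\in X}c_xk(\cdot-x)$ have real coefficients, with $|f|\le1$ and $\Gamma:=\sum_x|c_x|>0$. Put
\[
\tau=\max\Bigl(\frac{4\Gamma}{s},\ \frac{16\Gamma^2}{s^2},\ \frac4N\sum_{x\in X}f(x)^2\Bigr).
\]
If the basis is accurate, there is $g=\sum_j\beta_j\phi_j$ with
\[
|g(x)-f(x)|^2\le8\eta^2\bigl(f(x)^2+\tau\bigr)\qquad\text{for all }x\in X .
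\]
If it is strongly accurate, we may also require $\|\bbe\|^2\le s\tau$.
\end{lem}
\begin{proof}
Fix a probability vector $(\pi_x)_{x\in X}$. Let $E=N\tau/4$ and $E'=N\min(1,\tau)/4$. Form a data set in which $x\in X$ occurs
\[
n_x=\Bigl\lceil\frac{E\pi_x}{f(x)^2+\tau}+\frac{E'|c_x|}{\Gamma}\Bigr\rceil
\]
times. It has at most $N/4+N/4+|X|\le N$ points. Points with $n_x=0$ have $c_x=\pi_x=0$ and are omitted.

Give each copy of $x$ the observation $f(x)+\sigma^2c_x/n_x$. The vector with entry $c_x/n_x$ at each copy of $x$ then solves the system in \eqref{mu}. So the posterior mean is exactly $f$. By the definition of $\tau$,
\[
\sum_xn_xf(x)^2\le E+E'+\sum_xf(x)^2\le3E,\qquad
\sigma^4\sum_x\frac{c_x^2}{n_x}\le\frac{\sigma^4\Gamma^2}{E'}\le E .
\]
The last inequality is the statement $(4\Gamma/s)^2\le\min(\tau,\tau^2)$. Thus $\|\by\|^2\le(1+\sqrt3)^2E\le8E$, and accuracy provides $g\in V$ with
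\[
\sum_x\pi_x\frac{|g(x)-f(x)|^2}{f(x)^2+\tau}\le\frac1E\sum_xn_x|g(x)-f(x)|^2\le8\eta^2 .
\]
In the strongly accurate case, \eqref{ws} also gives $\|\bbe\|^2\le\|\by\|^2/(4\sigma^2)\le s\tau$.

The left side above is linear in $\pi$ and convex in $g$, and $\pi$ ranges over a compact convex set. By the minimax theorem \cite{Sion},
\[
\inf_g\ \max_{x\in X}\frac{|g(x)-f(x)|^2}{f(x)^2+\tau}\le8\eta^2 .
\]
Here $g$ ranges over $V$, or in the strong case over those elements with $\|\bbe\|^2\le s\tau$. Their restrictions to $X$ form a closed subset of $\C^X$, so the infimum is attained.
\end{proof}

\subsection{The dimension of product spaces}

\begin{theorem}[Products of an accurate space]\label{t:lower}
Let $V$ be the span of an accurate basis. Let $p\ge1$, and let each of $V_1,\dots,V_p$ be $V$ or $\overline V$. Then
\[
\dim(V_1V_2\cdots V_p)\ge c^p\min(N,R_p).
\]
In particular, $M\ge c\min(N,R_1)$ and $G\ge c^2\min(N,R_2)$.
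\end{theorem}
\begin{proof}
Put $Q_i=\min(N,R_i)$ and $\delta_i=Q_{i-1}/Q_i\le1$. Since $Q_ib(Q_i)\le\min(Q_i,R_{i-1})=Q_{i-1}$, we have
\begin{equation}\label{delta}
b(Q_i)\le\delta_i,\qquad 1/Q_i\le\delta_i .
\end{equation}
We may assume that $Q_1$ exceeds any given constant. Otherwise $N$ or $R_\infty$ is bounded, by \eqref{Rprop}, so $Q_p\le C$ and it suffices to know that $V\ne0$. That holds because $N$ unit observations at one point have posterior mean $s/(1+s)>\eta$ there.

\emph{Peaks at each scale.} Let $n=\lfloor(Q_p/4)^{1/d}\rfloor$. Let $Z\subset[\frac14,\frac34]^d$ be a grid of $n^d$ points with spacing $1/(2n)$, so that $cQ_p\le|Z|\le Q_p/4$. Let $r_i=(\gamma Q_i)^{1/d}$, where $\gamma\in(0,1]$ is a constant fixed below. We may assume $r_i\ge1$ and $|U|\le N/4$. For $z\in Z$ put $\omega_{i,z}(x)=f_{r_i}(x-z)^2\le1$. By Lemma~\ref{l:peak},
\begin{equation}\label{mass}
\sum_{x\in Z}\omega_{i,z}(x)\le C(1+n/r_i)^d\le\frac{CQ_p}{\gamma Q_i},\qquad 1\le i\le p.
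\end{equation}

Apply Lemma~\ref{l:transfer} to $f=f_{r_i}(\cdot-z)$ on $X=Z\cup(z+U/r_i)\subset D$. Here $\Gamma\le C(\gamma Q_i)^a$. The points of $X\setminus Z$ add at most $|U|$ to the sum in \eqref{mass}, and $Q_p\le N$. Hence
\[
\eta^2\tau\le C\gamma^a\,b(Q_i)+\frac{C}{\gamma Q_i},
\]
with $C$ independent of $\gamma$. Fix $\gamma$ so small that the first term is at most $1/64$. Then assume $Q_1$ so large that the second is too. With \eqref{delta}, this gives $\eta^2\tau\le\min(1/32,C\delta_i)$.

The resulting $g$ satisfies $|g(z)-1|^2\le8\eta^2+\frac14\le\frac34$, so $|g(z)|\ge\frac18$. Divide by $g(z)$, and conjugate if $V_i=\overline V$. We obtain $g_{i,z}\in V_i$ with
\begin{equation}\label{g}
g_{i,z}(z)=1,\qquad |g_{i,z}(x)|^2\le C\bigl(\omega_{i,z}(x)+\delta_i\bigr)\quad(x\in Z).
\end{equation}

\emph{Their products.} Consider the matrix
\[
H_{zx}=\prod_{i=1}^pg_{i,z}(x),\qquad z,x\in Z .
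\]
Its diagonal entries are $1$, and its rank is at most $\dim(V_1\cdots V_p)$. Expand $\prod_i(\omega_{i,z}+\delta_i)$ according to the largest index $j$ at which the term $\omega_{j,z}$ is chosen. Set $\omega_{0,z}=1$ for the case where none is. Since $\prod_{i>j}\delta_i=Q_j/Q_p$,
\[
\prod_{i=1}^p\bigl(\omega_{i,z}(x)+\delta_i\bigr)\le\sum_{j=0}^p2^j\,\omega_{j,z}(x)\,\frac{Q_j}{Q_p}.
\]
Now sum over $x\in Z$, using \eqref{mass} for $j\ge1$ and $|Z|\le Q_p$ for $j=0$. The $j$th term contributes at most $C2^j$. By \eqref{g}, each row of $H$ has squared norm at most $C^p$.

The trace of a matrix is bounded in modulus by the sum of its singular values. By Cauchy--Schwarz,
\[
\operatorname{rank}H\ge\frac{|\operatorname{tr}H|^2}{\|H\|_F^2}\ge\frac{|Z|}{C^p}\ge c^pQ_p.\qedhere
\]
\end{proof}

\begin{cor}[Optimal iteration cost]\label{c:cost}
The least value $T_{\min}$ of $T$ over accurate $C^1$ bases satisfies
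\[
c\min(N,R_2)-1\le T_{\min}\le C\min(N,L^{d+5}R_2).
\]
\end{cor}
\begin{proof}
The lower bound combines Theorem~\ref{t:lower} with Lemma~\ref{l:circuit}. Theorem~\ref{t:upper} gives $T_{\min}\le CL^{d+5}R_2$.

For given $N$ and $\sigma$, the posterior means with $\|\by\|\le1$ are uniformly equicontinuous. So tensor-product quadratic B-splines on a fine enough grid are accurate. Their matrix $\Phi$ has at most $3^dN$ nonzero entries, which gives $T_{\min}\le CN$.
\end{proof}

For fixed $\sigma$ and $\eta$ this reads $T_{\min}=N^{\min(1,\theta+\theta^2)+o(1)}$. A fixed $C^1$ basis can thus make an iteration cheaper than a pass through the data by a power of $N$ exactly when
\[
\frac{2\nu}{d}>\frac{\sqrt5-1}{2}.
\]
The corresponding condition for the EFGP cost $R_\infty$ is $2\nu/d>1$.

\begin{cor}[Uniform kernel error]\label{c:kernel}
Let $0<\eps\le1/4$. If $|\tilde k(x,x')-k(x-x')|\le\eps$ on $D\times D$, then $G\ge c\,\eps^{-2(\vartheta+\vartheta^2)}$. Some Fourier basis has this kernel error and, for every $N$,
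\[
G,\,T\le C\log^{d+5}(1/\eps)\,\eps^{-2(\vartheta+\vartheta^2)}.
\]
\end{cor}
\begin{proof}
Take $\sigma^2=N$ with $N$ arbitrarily large. By \eqref{grb} the basis is accurate with $s=1$ and $\eta=\eps$. Theorem~\ref{t:lower} and \eqref{Reps} give the lower bound.

Conversely, run Algorithm~\ref{a:main} with $N=\sigma^2=2$ and $\eta=\eps/2$. For any two points, \eqref{spec} gives $\|\tilde K-K\|\le\frac\eta2\|K+2I\|\le\eps$. The cost of step 5 does not depend on the number of data points to which this basis is later applied.
\end{proof}

In practice $\Phi^*\Phi$ is formed only approximately. The bound on $G$ survives errors as large as the regularization term in \eqref{ws}, at the price of a factor $\eta^4$. This is the case $\lambda=\eta^{-2}$ of the next result.

\begin{pro}[Approximate structure]\label{p:robust}
Let the basis be strongly accurate, and let $\lambda\ge1$. Suppose that for every data set $\Phi^*\Phi$ lies within $\lambda\eta^2\sigma^2$, in spectral norm, of a fixed linear space $\mathcal A$ of matrices. Then $1+\dim\mathcal A\ge c\lambda^{-2}\min(N,R_2)$.
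\end{pro}
\begin{proof}
Use the proof of Theorem~\ref{t:lower} with $p=2$, $V_1=\overline V$ and $V_2=V$. We may assume that $Q_2/\lambda^2$ exceeds a large constant. Then $H_{zx}=\bbe_{1,z}^*A(x)\bbe_{2,z}$, where Lemma~\ref{l:transfer} gives coefficient vectors with $\|\bbe_{i,z}\|^2\le Cs\delta_i/\eta^2$.

The data set made of $N$ copies of $x$ yields $\hat A(x)\in\mathcal A$ with $\|\hat A(x)-A(x)\|\le\lambda\eta^2/s$. Put $\hat H_{zx}=\bbe_{1,z}^*\hat A(x)\bbe_{2,z}$. The columns of $\hat H$ lie in a linear image of $\mathcal A$, so $\operatorname{rank}\hat H\le\dim\mathcal A$. Moreover
\[
|\hat H_{zx}-H_{zx}|\le C\lambda\sqrt{\delta_1\delta_2}=C\lambda Q_2^{-1/2}\le\tfrac12 .
\]
Thus $|\operatorname{tr}\hat H|\ge|Z|/2$ and $\|\hat H\|_F^2\le C\lambda^2|Z|$. The trace bound on the rank finishes the proof.
\end{proof}

\subsection{Near-linear structure requires the size of the full grid}

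In Algorithm~\ref{a:main} the cost exceeds the rank by a power of $s$. In EFGP the two agree up to a logarithm. We now use Theorem~\ref{t:lower} with large $p$ to show that, for analytic bases, this property already forces the EFGP exponent.

\begin{theorem}[Near-optimality of the equispaced grid]\label{t:rigid}
Let an accurate basis consist of functions that are real-analytic on a neighborhood of $D$. Suppose that $G\le\kappa M$ or $T\le\kappa M$, where $\kappa\ge2$. Then
\[
M\ge L^{-C\log\kappa}\min\bigl(N,\ (s/\eta)^{d/2\nu}\bigr).
\]
\end{theorem}
\begin{proof}
If $T\le\kappa M$, then Lemma~\ref{l:circuit} gives $N\le4\kappa M$ or $G\le5\kappa M$. The first alternative implies the claim, since $L\ge\log4>1$. So it suffices to treat the hypothesis $G\le\kappa M$.

We first show that $\dim V^p\le\kappa^pM$, by the argument of \cite{Pet,Lec}. Choose a nonzero subspace $X\subseteq\overline V$ that minimizes $\kappa'=\dim(XV)/\dim X$. Then $\kappa'\le\kappa$. We claim that for every finite-dimensional space $W$ of functions,
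\begin{equation}\label{pet}
\dim(WXV)\le\kappa'\dim(WX).
\end{equation}
This is clear for $W=0$. Pass from $W$ to $W'=W+\C w$, and let $Y=\{u\in X:wu\in WX\}$. Then $\dim(W'X)-\dim(WX)=\dim X-\dim Y$. Multiplication by $w$ maps $XV$ onto $W'XV/WXV$, and its kernel contains $YV$. By the minimality of $\kappa'$,
\[
\dim(W'XV)-\dim(WXV)\le\dim(XV)-\dim(YV)\le\kappa'(\dim X-\dim Y).
\]
This proves \eqref{pet} by induction on $\dim W$.

Taking for $W$ the constants, then $V$, $V^2$, and so on, gives $\dim(XV^p)\le\kappa^pM$. Multiplication by a nonzero analytic function is injective on analytic functions on $D$. Hence $\dim V^p\le\kappa^pM$.

Theorem~\ref{t:lower} now gives $M\ge(c/\kappa)^p\min(N,R_p)$ for all $p$. Take $p=\lceil\log L/\log(1/\theta)\rceil\le C\log L$. By \eqref{Rprop}, $R_p\ge R_\infty\exp(-\theta^pL/a)\ge e^{-1/a}R_\infty$, and the claim follows.
\end{proof}

The theorem covers EFGP with any spacing and any weights, for which $G\le2^dM$. It also covers the polynomial and sinusoidal bases of \cite{VKWS}. If $\kappa$ is a power of $L$, as for a product that costs several FFTs, the loss is $(s/\eta)^{o(1)}$.

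Now suppose that $V$ consists of piecewise polynomials of bounded degree on $\bigO(M)$ cells, as in \cite{YSM}. Then $\dim V^p=\bigO(p^dM)$ directly. The last paragraph of the proof again gives $M\ge\min(N,R_\infty)$ up to a power of $L$.

\section{One design that is hard for all frequency sets}\label{s:design}

The data sets in Lemma~\ref{l:transfer} depend on the basis. One might hope to avoid them by drawing the frequencies at random, or by fitting them to the data as in \cite{LQRF}. For Fourier bases that must handle all observations on a given design, this does not lower the exponent.

\begin{theorem}[A lattice and one cluster]\label{t:design}
Let $0<\delta<1/2$. Let $s\ge s_0(\delta,d,\nu,\ell)$ and $N\ge s^{\theta+\theta^2}$. There is a design of at most $N$ points with the following property. Let $\Omega\subset\R^d$ be finite, and let
\[
\tilde k(x)=\sum_{\xi\in\Omega}w_\xi e^{2\pi i\inner{\xi}{x}},\qquad w_\xi>0,\qquad \sum_\xi w_\xi\le2 .
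\]
If $\|\tilde\bmu-\bmu\|\le\frac14\|\by\|$ for all real observations on this design, then
\[
|\Omega-\Omega|\ge s^{(1-2\delta)(\theta+\theta^2)}.
\]
\end{theorem}
\begin{proof}
Define $r_1,r_2,t$ and $q$ by
\[
r_1^d=s^{(1-\delta)\theta},\qquad r_2^d=s^{(1-\delta)(\theta+\theta^2)},\qquad t^d=s^{\delta\theta/2},\qquad q=\lceil r_2\rceil .
\]
Take disjoint cubes $D_i=z_i+(0,\ell_i)^d\subset D$ with sides $\ell_1=1/2$ and $\ell_2=t/r_1$. Let $Z_i=D_i\cap q^{-1}\Z^d$. The design repeats each point of $Z_i$ exactly $\lfloor N/(2|Z_i|)\rfloor$ times, for $i=1,2$. As $s\to\infty$ we have $\ell_2\to0$, $r_i\ell_i\to\infty$ and $N/|Z_i|\to\infty$.

Fix a nonzero $\psi\in C_c^\infty((0,1)^d)$. For $i\in\{1,2\}$ and $|\zeta|_\infty\le r_i$, let
\[
f(x)=\psi\bigl((x-z_i)/\ell_i\bigr)e^{2\pi i\inner{\zeta}{x}},
\]
and let $\by$ be the complex vector of its values on the design. By Riemann sums, $\|\by\|^2\ge cN$. The reproducing kernel norm of $f$ satisfies
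\[
\|f\|_k^2=\int\frac{|\hat f|^2}{\hat k}\le C\ell_i^dr_i^{2\nu+d}\le Ct^ds^{1-\delta}\le Cs^{1-\delta/2},
\]
because $r_1^{2\nu+d}=s^{1-\delta}$ and $r_2^{2\nu+d}=s^{1-\delta}r_1^d$.

Put $S=K(K+\sigma^2I)^{-1}$, and define $\tilde S$ likewise. The variational form of kernel ridge regression gives
\[
\by^*(I-S)\by=\min_g\Bigl(\sum_n|y_n-g(x_n)|^2+\sigma^2\|g\|_k^2\Bigr)\le\sigma^2\|f\|_k^2\le CNs^{-\delta/2}.
\]
Splitting $\by$ into real and imaginary parts gives $\|(\tilde S-S)\by\|\le\frac{\sqrt2}{4}\|\by\|$. So $\by^*\tilde S\by\ge\frac12\|\by\|^2$ for large $s$. Since $\tilde K\succeq\sigma^2\tilde S$,
\begin{equation}\label{energy}
\sum_{\xi\in\Omega}w_\xi\Bigl|\frac1N\sum_ny_ne^{-2\pi i\inner{\xi}{x_n}}\Bigr|^2=\frac{\by^*\tilde K\by}{N^2}\ge\frac cs .
\end{equation}

Write $[\xi]$ for the sup-norm distance from $\xi$ to $q\Z^d$. By Poisson summation and the rapid decay of $\hat\psi$, for every $J$,
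\[
\Bigl|\frac1N\sum_ny_ne^{-2\pi i\inner{\xi}{x_n}}\Bigr|
\le C\sum_{j\in\Z^d}\bigl|\hat\psi\bigl(\ell_i(\xi-\zeta+qj)\bigr)\bigr|\le C_J\bigl(1+\ell_i[\xi-\zeta]\bigr)^{-J}.
\]
Choose $J$, depending only on $\delta,d,\nu$, so that $t^{J}\ge s$. For large $s$, \eqref{energy} then forces some $\xi\in\Omega$ to satisfy $[\xi-\zeta]\le t/\ell_i$.

Now let $\zeta\in\R^d$ be arbitrary. Modulo $q\Z^d$ it has a representative of sup norm at most $r_2$. The case $i=2$ gives $\xi_2\in\Omega$ with $[\xi_2-\zeta]\le r_1$. Apply the case $i=1$ to the smallest representative of $\xi_2-\zeta$. This gives $\xi_1\in\Omega$ with $[\xi_2-\xi_1-\zeta]\le2t$. So cubes of side $4t$ centered on $\Omega-\Omega$ cover the torus $\R^d/q\Z^d$. For large $s$,
\[
|\Omega-\Omega|\ge\bigl(q/(4t)\bigr)^d\ge s^{(1-2\delta)(\theta+\theta^2)}.\qedhere
\]
\end{proof}

\section{Conclusions and generalizations}\label{s:conc}

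For Mat\'ern regression in a fixed basis, with fixed tolerance and large enough $N$, the geometric series $\theta+\theta^2+\cdots$ governs three costs. Its first term is the exponent of the least rank. Its first two terms give the exponent of the least Gram dimension, and of the least iteration cost for $C^1$ bases. Its sum $d/2\nu$ is the exponent of EFGP, which no analytic basis with a near-linear matrix product can improve.

The construction makes each iteration cheaper. It does not improve the precomputation, which still uses the full grid once, or the bound on the number of iterations. Its logarithmic factors and constants are large, and we have not tested it numerically. The lower bounds concern worst-case observations on clustered designs, with the error measured at the data points. They do not rule out smaller grids for evenly spread data, as used in the experiments of \cite{GRB}. Nor do they apply to non-Fourier bases adapted to the data.

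Three questions remain open. Can the precomputation for Algorithm~\ref{a:main} be done in time close to $N+R_2$? Does Theorem~\ref{t:lower} extend to random non-Fourier bases that succeed with high probability on each fixed data set? Finally, Proposition~\ref{p:robust} bounds the dimension of an approximate representation, and we do not know whether the same bound holds for the number of gates in an approximate product.

\end{document}
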